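# Defeated Convex Potential Boosters Still Determine the Target

Claude

*Autonomous unpublished manuscript*

**Abstract** Long and Servedio showed that random classification noise can drive any booster that minimizes a convex potential to a classifier no better than a coin toss. We ask whether the booster has then lost the target. With two classes it has not. For every convex potential, the voting weights and the distribution of the unlabeled instances determine the target and the noise rate exactly, and on a finite data set both can be recovered by linear programming without any labels. At a fixed noise rate, recovering a target of margin γ to error ε takes Θ(1/(γε)²) rounds of boosting, or an $L_1$ bound of Θ(1/(γε)). It takes polynomially many unlabeled examples for the potentials of LogitBoost and MadaBoost, and exponentially many for that of AdaBoost. With three or more classes the answer changes. The weights determine the target if and only if the label enters the potential linearly, as in the softmax loss. For every other convex potential, noise can leave weights from which no procedure does noticeably better than guessing.

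**Keywords** boosting · misclassification noise · convex loss · Chow parameters · unlabeled data · multiclass learning

## 1 Introduction

### 1.1 Background

AdaBoost [10], LogitBoost [11] and MadaBoost [8] can each be described as choosing voting weights to minimize a convex function of the margins. Long and Servedio [15] proved that all such algorithms are fragile. For each convex potential and each positive noise rate they gave four separable examples on which the booster, trained with randomly flipped labels, gets two wrong.

Later work has responded by changing the learner. It has used non-convex potentials [9], losses that are unbounded below [21], losses corrected for a known noise rate [17], and models other than linear votes [16].

### 1.2 Motivation: is the target lost?

The theorem of [15] is about one way of using the voting weights, namely taking the sign of the vote. It leaves two possibilities open. The noise may destroy information, so that very different targets lead to the same weights. Or the weights may still describe the target, and the vote may be the wrong way to read them.

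Suppose, then, that we are handed the output of a defeated booster. The labels have been discarded and the noise rate is unknown, but we can see unlabeled instances. Can we find the target?

### 1.3 Our results: the defeat is reversible with two classes, but not with three

With two classes we can, whatever the convex potential. For example, if $F$ minimizes AdaBoost's potential at noise rate η, then

$$1-2\eta=\max_G\frac{\mathbf E[\sinh(F(x))\,G(x)]}{\mathbf E[\cosh(F(x))\,|G(x)|]},$$

where $G$ ranges over linear combinations of the base classifiers. The maximum is attained exactly by the combinations that never vote against the target. No labels appear on the right-hand side.

We also determine, up to constant factors, how much early stopping or $L_1$ regularization this information survives, and we bound the number of unlabeled examples needed to read it. Here the exponential weighting of AdaBoost, which plays no special role in [15], turns out to carry an exponential cost.

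With three or more classes we prove a dichotomy. Potentials of the softmax type lose nothing. Every other convex potential suffers a defeat that is stronger than the one in [15], because no processing of its output can repair it.

Our starting point is Chow's theorem [4] that a halfspace is determined by its correlations with the coordinates; see [18, 6] for algorithmic versions. The closest work on losses is that of Patrini, Nielsen, Nock and Carioni [19]. They split a loss into even and odd parts, and show that when the odd part is linear, as for the logistic loss, the labels matter only through those correlations. A logistic fit is also known to reproduce the correlations [12]. For the logistic loss at a known noise rate, it follows from these facts that the target is determined, and we claim no novelty for that case. The potentials of AdaBoost and MadaBoost are not of this kind.

Our decoder is related to the convex objectives of Bylander [1] and of Diakonikolas, Gouleakis and Tzamos [7], which use labels and are tuned to the noise rate. The general idea of inverting the map from a true model to a misspecified fit is called indirect inference [13], and has been applied to misclassified binary responses in [5]. In the other direction, Casacuberta, Gopalan, Kanade and Reingold [2] show that a predictor can have the right correlations while every function of its prediction is useless. This is consistent with our results, since our decoder also evaluates the base classifiers.

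## 2 Background and Notation

We fix base classifiers $h_1,\dots,h_n:X\to[-1,1]$ and write $F_\alpha=\sum_i\alpha_ih_i$ for $\alpha\in\mathbf R^n$.

### 2.1 Convex potential functions

**Definition 1** ([15]) A *convex potential* is a convex, nonincreasing, continuously differentiable $\phi:\mathbf R\to\mathbf R$ with $\phi'(0)<0$ and $\phi(z)\to0$ as $z\to+\infty$.

We write $d=-\phi'(0)$. For early stopping only, we will assume that φ is *$L$-regular*: away from 0 it is twice continuously differentiable and satisfies $\phi''\le L\phi$.

Define

$$W(z)=-\frac{\phi'(z)+\phi'(-z)}2,\qquad M(z)=\frac{\phi'(z)-\phi'(-z)}2 .$$

Since $\phi'\le 0$ and $\phi'(-|z|)\le -d$, we have $W\ge d/2$ everywhere.

### 2.2 Sources, targets and noise

A *source* is a distribution μ on $X$. The uniform distribution on a multiset gives the setting of [15]. Expectations are over μ, and functions that agree almost surely are identified.

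A target $c:X\to\{-1,1\}$ is *boostable* if $cF_\beta>0$ almost surely for some β. It has *margin γ* if $cF_\beta\ge1$ almost surely for some β with $\|\beta\|_1\le1/\gamma$.

Each label is flipped with probability $0<\eta<1/2$, and we put $\theta=1-2\eta$. The booster's objective is then

$$P(\alpha)=\mathbf E[\psi(cF_\alpha)],\qquad\text{where }\psi(z)=(1-\eta)\phi(z)+\eta\phi(-z).$$

The function ψ is convex, with $\psi(0)=\phi(0)$ and $\psi'(0)=-\theta d$. Convexity and nonnegativity give

$$\psi(z)\ge\eta d|z|\qquad\text{and}\qquad -z\psi'(z)\le\psi(0)-\psi(z)\le\phi(0).\tag{1}$$

By the first inequality, $P$ attains its minimum and $\psi'$ is eventually positive.

### 2.3 Boosters

We consider the three boosters of [15].

- $B_\phi^{\rm ideal}$ outputs a minimizer of $P$.
- $B_{\phi,C}^{L_1}$ outputs a minimizer of $P$ on the set $\|\alpha\|_1\le C$.
- $B_{\phi,K}^{\rm early}$ starts at $\alpha=0$ and runs for $K$ rounds. In each round it takes the first index $i$ that maximizes $|\partial_iP|$, and minimizes $P$ over $\alpha_i$. Its output is the list of the $K$ indices and steps.

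The selection rule agrees with that of [15] when the base class is closed under negation.

### 2.4 Decoders

A *decoder* is given φ, the base classifiers, the booster's parameters and output, and the source μ. Where a margin is assumed it is also given γ. It sees no labels. It returns a classifier, whose *error* is its probability of disagreeing with $c$. Our decoders are not told η, and our lower bounds hold even for decoders that are.

### 2.5 More than two classes

With $k$ classes, scores lie in $V=\{v\in\mathbf R^k:\sum_yv_y=0\}$. Each weight $\alpha_i$ is now a vector in $V$, so $F_\alpha$ maps $X$ to $V$. A target is *boostable* if, for some β, the unique largest coordinate of $F_\beta(x)$ is almost surely $c(x)$.

**Definition 2** A *$k$-class convex potential* consists of convex, continuously differentiable functions $\ell_1,\dots,\ell_k:V\to[0,\infty)$ such that $\ell_y(v)=\ell_y(0)-dv_y+o(\|v\|)$ near 0, for some $d>0$. Let $\Omega=\frac1k\sum_y\ell_y$. The potential is *canonical* if, up to an additive constant for each $y$,

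$$\ell_y(v)=\Omega(v)-dv_y\qquad\text{for all }v\in V.$$

The condition at 0 is the analogue of $\phi'(0)<0$ for a potential that treats the classes symmetrically.

With probability $0<\eta<1-1/k$, the label is replaced by a uniformly random different label. Putting $\theta=1-k\eta/(k-1)\in(0,1)$, the booster minimizes

$$P(\alpha)=\mathbf E[\psi_{c(x)}(F_\alpha(x))],\qquad\text{where }\psi_y=(1-\theta)\Omega+\theta\ell_y .$$

## 3 Main Results

Our first theorem needs no margin and no assumption on the source.

**Theorem 1** *Let φ be a convex potential and μ a source. Let α minimize $P$ for a boostable target $c$ and a noise rate $0<\eta<1/2$.*

*(i) We have*

$$1-2\eta=\max_{\beta:\,F_\beta\ne0}\ \frac{\mathbf E[M(F_\alpha)F_\beta]}{\mathbf E[W(F_\alpha)|F_\beta|]},\tag{2}$$

*and β attains the maximum if and only if $cF_\beta\ge0$ almost surely.*

*(ii) No other pair of a boostable target and a noise rate has α as a minimizer. If μ has finite support, two linear programs recover η and $c$ from α and μ.*

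*(iii) Suppose that $\Pr[F_\beta=0]=0$ for all $\beta\neq0$, and that $\phi'(-z)<\phi'(z)<0$ for all $z>0$. Then every nonzero vector in $\mathbf R^n$ is a minimizer for exactly one such pair.*

In the next three theorems φ and η are fixed, and $a>0$ is a sufficiently small constant depending only on them. The lower bounds hold for all $0<\gamma\le a$ and $0<\epsilon\le1/2$, and use three base classifiers.

**Theorem 2** *Let φ be $L$-regular.*

*(i) For targets of margin γ, the output of $B_{\phi,K}^{\rm early}$ can be decoded with error at most $4\phi(0)\sqrt{2L}/(d\theta\gamma\sqrt K)$.*

*(ii) If $K\le a/(\gamma\epsilon)^2$, there is a source with two targets of margin γ that disagree with probability ε and give the same output.*

**Theorem 3** *Let φ be any convex potential.*

*(i) For targets of margin γ, the output of $B_{\phi,C}^{L_1}$ can be decoded with error at most $4\phi(0)/(d\theta\gamma C)$.*

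*(ii) If $C\le a/(\gamma\epsilon)$, there is a source with two targets of margin γ that disagree with probability ε and have the same set of possible outputs.*

**Theorem 4** *Let φ be any convex potential. Suppose that the target has margin γ, and that the decoder receives a minimizer of $P$ and, in place of μ, only $N$ independent draws from μ.*

*(i) There is a constant $a'$, depending only on φ, such that error less than ε can be achieved with probability $9/10$ whenever*

$$N\ge a'\,\phi'\!\left(-\frac{a'}{\theta\gamma\epsilon}\right)^{2}\frac{\ln(2n)}{(\theta\gamma\epsilon)^2}.$$

*Here θ may be replaced by any positive lower bound on it that the decoder knows.*

*(ii) If $N\le \frac{a}{\gamma\epsilon}\left|\phi'\!\left(-\frac a{\gamma\epsilon}\right)\right|$, then every decoder has error at least ε with probability at least $1/4$, for some source, target and minimizer.*

Our last theorem shows that the generality of Theorem 1 is special to two classes.

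**Theorem 5** *Let $k\ge3$, and fix a $k$-class convex potential.*

*(i) If it is canonical, then the source and any minimizer of $P$ determine the boostable target and the noise rate.*

*(ii) If it is not canonical, then for every $0<\eta<1-1/k$ and $\epsilon>0$ there are $k^2-1$ base classifiers, a finitely supported source, and $k$ boostable targets such that (a) one vector α minimizes $P$ for all $k$ targets, but (b) with probability at least $1-\epsilon$ the targets assign $k$ different labels. If Ω is strictly convex, α is the only minimizer for each target.*

In case (ii), every decoder has expected error at least $(1-\epsilon)(1-1/k)$ on one of the targets.

Sections 4 through 8 prove these theorems in order.

## 4 Analysis of the global optimization booster

### 4.1 The basic idea

At a minimum, no base classifier is correlated with the labels under the booster's weighting of the examples. That weighting depends on the labels, which we cannot see. But a label takes only two values, and so

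$$-y\phi'(yz)=yW(z)-M(z)\qquad\text{for }y\in\{-1,1\}.$$

Averaging over the noise gives $-c\psi'(cz)=\theta cW(z)-M(z)$, and hence

$$-\partial_iP(\alpha)=\mathbf E\big[(\theta cW(F_\alpha)-M(F_\alpha))\,h_i\big].\tag{3}$$

When the gradient vanishes, we can therefore compute the correlations of $c$ with the $h_i$, up to the factor θ, under the measure $W(F_\alpha)\,d\mu$. This measure varies with the target, but the decoder can compute it from α. By convexity it gives every instance positive weight. Chow's argument [4] can then be run under it.

### 4.2 Proof of Theorem 1

Write $w=W(F_\alpha)$ and $m=M(F_\alpha)$. By (3), every β satisfies

$$\mathbf E[mF_\beta]=\theta\,\mathbf E[wcF_\beta]\le\theta\,\mathbf E[w|F_\beta|].\tag{4}$$

Since $w>0$, equality holds exactly when $cF_\beta\ge0$ almost surely. Some nonzero $F_\beta$ has this property because $c$ is boostable. This proves (i).

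Suppose that α is also a minimizer for $(c',\eta')$. Then $\eta'=\eta$ by (2). Take β with $cF_\beta>0$ almost surely. It attains the maximum in (2), so $c'F_\beta\ge0$ almost surely, and thus $c'=c$.

If the support is finite, first compute

$$\theta=\max\{\mathbf E[mF_\beta]:\mathbf E[w|F_\beta|]\le1\}.$$

Then find β with $\theta\,\mathbf E[w\max(1,|F_\beta|)]\le\mathbf E[mF_\beta]$. Both steps are linear programs. By the equality in (4), the solutions of the second are exactly those β with $cF_\beta\ge1$ on the whole support, and such β exist. This proves (ii).

For (iii), take any $\alpha\ne0$ and define $w$ and $m$ as before. The assumption on φ gives $|M|<W$, and $zM(z)>0$ for $z\ne0$. The ratio in (2) is therefore less than 1 everywhere and positive at $\beta=\alpha$. It is continuous on the unit sphere, so it attains a maximum $\theta\in(0,1)$ at some $\beta^*$.

The function $\beta\mapsto\theta\,\mathbf E[w|F_\beta|]-\mathbf E[mF_\beta]$ is nonnegative and vanishes at $\beta^*$. Since $F_{\beta^*}\neq0$ almost surely, dominated convergence shows that it is differentiable there. Its partial derivatives $\mathbf E[(\theta w\,{\rm sgn}(F_{\beta^*})-m)h_i]$ must all be zero. By (3) and convexity, α minimizes $P$ for the target ${\rm sgn}(F_{\beta^*})$ at noise rate $(1-\theta)/2$. Uniqueness follows from (ii). □

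### 4.3 A decoder for approximate minima

Regularized boosters do not reach a zero gradient, so we need a stable version of this argument.

**Lemma 1** *Let $c$ have margin γ. Let $w\ge0$ and $m$ be bounded functions with $\mathbf E[w]>0$ and $|\mathbf E[(\theta cw-m)h_i]|\le\lambda$ for all $i$. Let $\hat\beta$ maximize*

$$\frac{\mathbf E[mF_\beta]+\lambda/\gamma}{\mathbf E[w\max(1,|F_\beta|)]}\qquad\text{subject to }\|\beta\|_1\le1/\gamma.\tag{5}$$

*Then $\mathbf E[w\,(1-cF_{\hat\beta})_+]\le2\lambda/(\theta\gamma)$. In particular, if $w\ge d/2$, then ${\rm sgn}(F_{\hat\beta})$ has error at most $4\lambda/(d\theta\gamma)$.*

*Proof* Every feasible β satisfies $|\theta\,\mathbf E[wcF_\beta]-\mathbf E[mF_\beta]|\le\lambda/\gamma$. For a feasible β with $cF_\beta\ge1$, the denominator of (5) equals $\mathbf E[wcF_\beta]$, so the ratio is at least θ. The ratio at $\hat\beta$ is then also at least θ, which gives

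$$\theta\,\mathbf E[w\max(1,|F_{\hat\beta}|)]\le\mathbf E[mF_{\hat\beta}]+\lambda/\gamma\le\theta\,\mathbf E[wcF_{\hat\beta}]+2\lambda/\gamma .$$

Now use $\max(1,|z|)-z\ge(1-z)_+$ with $z=cF_{\hat\beta}$. □

Problem (5) does not involve θ. On a finite support, the substitution of Charnes and Cooper [3] makes it a linear program: maximize $\mathbf E[mF_\beta]+t\lambda/\gamma$ subject to $\mathbf E[w\max(t,|F_\beta|)]\le1$ and $\gamma\|\beta\|_1\le t$, and return $\beta/t$.

## 5 Early stopping

### 5.1 Proof of Theorem 2(i)

Let $\alpha^t$ be the weight vector after $t$ rounds, and let $\lambda_t=\|\nabla P(\alpha^t)\|_\infty$. Let $f(s)$ be the value of $P$ after moving a distance $s$ downhill from $\alpha^t$ along the chosen coordinate, so that $f'(0)=-\lambda_t$.

Since $\psi''\le L\psi$ away from 0 and $|h_i|\le1$, we have $f'(s)-f'(0)\le L\int_0^sf$. Until its minimum is reached, $f$ is at most $P(0)=\phi(0)$, and so $f'(s)\le-\lambda_t+L\phi(0)s$. The round therefore lowers $P$ by at least $\lambda_t^2/(2L\phi(0))$. The total decrease is at most $\phi(0)$, so the Cauchy–Schwarz inequality gives

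$$\frac1K\sum_{t<K}\lambda_t\le\phi(0)\sqrt{2L/K}.$$

The decoder computes $w=\frac1K\sum_{t<K}W(F_{\alpha^t})$ and $m=\frac1K\sum_{t<K}M(F_{\alpha^t})$. Averaging (3) over the rounds shows that Lemma 1 applies with $\lambda=\phi(0)\sqrt{2L/K}$. □

### 5.2 A source that keeps the booster busy

For the lower bound we make two base classifiers nearly identical. The booster alternates between them for a long time, and meanwhile ignores the only base classifier that distinguishes the two targets.

We first choose constants that depend only on φ and η. Let $D=-\psi'(0)>0$.

- Choose an interval $I=[z_-,z_+]\subset(0,\infty)$ with $0<\psi'(z_-)<\psi'(z_+)$. If φ is regular, the mean value theorem lets us also require $\psi''\ge\kappa>0$ on $I$.
- Let ξ be the average of $\psi'(z_-)$ and $\psi'(z_+)$. Choose $0<\rho\le1/4$ with $\psi'(z_-)<(1-\rho)^2\xi$ and $(1+\rho)\xi<\psi'(z_+)$.
- Choose $b>0$ so that $|\psi'(z)+D|\le\rho D$ for $|z|\le b$. Necessarily $b<z_+$.
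- Put $r=b/(2z_+)$ and $q=rD/\xi$.

Given γ and ε, let $s=9(1+q)\gamma\epsilon$ and $p=(1-\epsilon)/(1+q)$. We take $a$ small enough that $\gamma\le r/2$ and $s\le\rho r$. The base classifiers $h_0,h_1,h_2$ are the coordinates of $[-1,1]^3$, and there are three examples.

- The "hidden" example $(2\gamma,0,0)$ has probability ε and label $\sigma\in\{-1,1\}$.
- The "anchor" $(0,1,1)$ has probability $pq$ and label $+1$.
- The "decoy" $(0,r+s,r-s)$ has probability $p$ and label $+1$.

The two values of σ give the two targets. Both have margin γ, as the weights $\frac1\gamma(\sigma/2,1/4,1/4)$ show.

Let $u=\alpha_1+\alpha_2$ be the score of the anchor. The score of the decoy is $v=ru+\delta$, where $\delta=s(\alpha_1-\alpha_2)$. Then

$$P=\epsilon\,\psi(2\gamma\sigma\alpha_0)+pq\,\psi(u)+p\,\psi(v),$$

$$\partial_1P=p\,[q\psi'(u)+(r+s)\psi'(v)],\qquad\partial_2P=p\,[q\psi'(u)+(r-s)\psi'(v)].$$

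At $\alpha_0=0$ we have $|\partial_0P|=2\gamma\epsilon D$.

**Lemma 2** *Suppose that $|\delta|\le b/2$.*

*(a) If $u\le z_-$, then $\partial_1P$ and $\partial_2P$ are negative.*

*(b) If $u\ge z_+$, then both are positive.*

*(c) If $u\le z_+$, then $\max(|\partial_1P|,|\partial_2P|)>2\gamma\epsilon D$.*

*Proof* If $u\le z_+$, then $v\le b$, so $\psi'(v)\le-(1-\rho)D$. In case (a) this gives

$$(r\pm s)\psi'(v)\le-(1-\rho)^2q\xi<-q\psi'(u).$$

In case (c) we use $\partial_1P-\partial_2P=2ps\,\psi'(v)$. One of the two derivatives has magnitude at least $psD/2\ge\frac94\gamma\epsilon D$.

In case (b) we have $v\ge0$, so $(r\pm s)\psi'(v)\ge-(1+\rho)q\xi>-q\psi'(u)$. □

### 5.3 Proof of Theorem 2(ii)

We have $sz_+\le b/8$. If $a$ is small enough, the bound on $K$ also gives $4DKs^2/(q\kappa)\le b/8$. We show by induction that after each round $1\le t\le K$:

- $\alpha_0=0$ and $u\in I$;
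- one of $\partial_1P$ and $\partial_2P$ is zero;
- $|\delta|\le sz_++4D(t-1)s^2/(q\kappa)$.

At the start of any round, including the first, we thus have $\alpha_0=0$, $0\le u\le z_+$ and $|\delta|\le b/4$. By Lemma 2(c), the booster chooses $h_1$ or $h_2$.

A step of Δ changes $u$ by Δ and δ by $\pm s\Delta$. So $|\delta|\le b/2$ on the part of the search line where $0\le u\le z_+$. By Lemma 2(a) and (b), the minimum on the line has $u\in I$. While $u\in I$, the derivative along the line grows at rate at least $pq\kappa$. The minimum is therefore unique, and the chosen partial derivative vanishes there.

In the first round, $|\Delta|\le z_+$. In later rounds, one derivative starts at zero and $|v|\le b$, so the other has magnitude $2ps|\psi'(v)|\le4psD$. Hence $|\Delta|\le4sD/(q\kappa)$, which completes the induction.

Only $h_1$ and $h_2$ are ever chosen, and neither the choices nor the steps depend on σ. □

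## 6 $L_1$ regularization

We now prove Theorem 3. Let α minimize $P$ on the ball $\|\alpha\|_1\le C$. Then $\nabla P(\alpha)\cdot(\alpha'-\alpha)\ge0$ for every $\alpha'$ in the ball. Minimizing over $\alpha'$ and using (1), we get

$$C\,\|\nabla P(\alpha)\|_\infty\le-\nabla P(\alpha)\cdot\alpha=\mathbf E[-cF_\alpha\,\psi'(cF_\alpha)]\le\phi(0).$$

Part (i) follows from (3) and Lemma 1, with $w=W(F_\alpha)$, $m=M(F_\alpha)$ and $\lambda=\phi(0)/C$.

For part (ii), use the source of Section 5.2. If $a$ is small enough then $sC\le b/2$, so Lemma 2 applies throughout the ball. Let α be a minimizer. If $u\ge z_+$, then one of $\alpha_1,\alpha_2$ is positive, and by Lemma 2(b) reducing it lowers $P$. So $u<z_+$.

Suppose that $\alpha_0\ne0$. By convexity of ψ, moving $\alpha_0$ toward zero raises $P$ at rate at most $2\gamma\epsilon D$. By Lemma 2(c), the norm saved in this way can be spent on $\alpha_1$ or $\alpha_2$ to lower $P$ at a strictly greater rate. This contradicts minimality.

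Thus every minimizer has $\alpha_0=0$. On that plane $P$ does not depend on σ, so the two targets have the same minimizers. □

## 7 Decoding from unlabeled examples

The difficulty in working from a sample is that a rare instance can have a very large weight $W(F_\alpha)$. We show that instances with scores beyond about $1/(\gamma\epsilon)$ may be ignored, and that instances with scores of that order may not.

### 7.1 Proof of Theorem 4(i)

Let $T=a'/(\theta\gamma\epsilon)$ and $B=|\phi'(-T)|\ge d$. Let χ be the indicator of the event $|F_\alpha|\le T$, and put $w=\chi W(F_\alpha)$ and $m=\chi M(F_\alpha)$.

Write $Z=cF_\alpha$. Since $\nabla P(\alpha)=0$, we have $\mathbf E[Z\psi'(Z)]=0$. By (1), this implies $\mathbf E|Z\psi'(Z)|\le2\phi(0)$. Using $\nabla P(\alpha)=0$ again,

$$|\mathbf E[(\theta cw-m)h_i]|=|\mathbf E[(1-\chi)\,c\,\psi'(Z)h_i]|\le2\phi(0)/T .$$

Let $\hat{\mathbf E}$ denote the sample average. Since $|\theta cw-m|\le B$, Hoeffding's inequality shows that with probability $19/20$, for all $i$,

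$$|\hat{\mathbf E}[(\theta cw-m)h_i]|\le\lambda:=2\phi(0)/T+B\sqrt{2\ln(40n)/N}.$$

Applying Lemma 1 to the empirical distribution gives $\hat\beta$ with $\hat{\mathbf E}[\chi\,(1-cF_{\hat\beta})_+]\le4\lambda/(d\theta\gamma)$. (If χ vanishes on the sample, take $\hat\beta=0$.)

We use the standard Rademacher bound for voting classifiers (see [14]). If each $g_x:\mathbf R\to[0,1]$ is 1-Lipschitz, then with probability $19/20$ all β with $\|\beta\|_1\le1/\gamma$ satisfy

$$\mathbf E[g_x(F_\beta(x))]\le\hat{\mathbf E}[g_x(F_\beta(x))]+O\big(\gamma^{-1}\sqrt{\ln(2n)/N}\big).$$

We apply it to $g_x(z)=\chi(x)\min(1,(1-c(x)z)_+)$.

The decoder predicts ${\rm sgn}(F_{\hat\beta})$ where $\chi=1$, and ${\rm sgn}(F_\alpha)$ elsewhere. Since $\psi(z)\ge d|z|/2$ for $z<0$ and $P(\alpha)\le\phi(0)$, we have $\Pr[Z<-T]\le2\phi(0)/(dT)$. The total error is at most

$$\frac{2\phi(0)}{dT}+\frac{4\lambda}{d\theta\gamma}+O\big(\gamma^{-1}\sqrt{\ln(2n)/N}\big),$$

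which is less than ε when $a'$ is large enough. □

### 7.2 Proof of Theorem 4(ii)

Take $D,z_+,b,r$ from Section 5.2, and set

$$D'=-\psi'(b),\quad q'=\frac{rD'}{\psi'(z_+)},\quad\omega=2(2+q')\epsilon,\quad s=\frac{2\gamma D\omega}{D'},\quad T=\frac b{2s},\quad\pi=\frac{sD'}{\psi'(T)}.$$

Thus $s=\Theta(\gamma\epsilon)$ and $T=\Theta(1/(\gamma\epsilon))$. Recall that $\phi'(T)\to0$ as $T\to\infty$. So if $a$ is small enough, then $\psi'(T)\ge\eta|\phi'(-T)|/2$, and $s,\pi\le1$.

For $\sigma\in\{-1,1\}$, take probabilities proportional to the following weights. The last column gives the scores under $\alpha=(0,z_+,T)$.

| example | instance | label | weight | score |
|---|---|---|---|---|
| hidden | $(2\gamma,0,0)$ | σ | ω | $0$ |
| anchor | $(0,1,0)$ | $+1$ | $q'$ | $z_+$ |
| decoy | $(0,r,s)$ | $+1$ | $1$ | $b$ |
| rare | $(\sigma,0,1)$ | $+1$ | π | $T$ |

The weights $\frac1\gamma(\sigma/2,1/2,0)$ show that the target has margin γ. The gradient of $P$ at α is proportional to

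$$\big(\sigma(\pi\psi'(T)-2\gamma D\omega),\ \ q'\psi'(z_+)-rD',\ \ \pi\psi'(T)-sD'\big)=0 .$$

So α is a minimizer for both values of σ.

The total weight lies between 1 and $2(2+q')$. Hence the hidden example has probability at least ε, and the rare one has probability at most $\pi=O(\gamma\epsilon/|\phi'(-T)|)$.

For small enough $a$, the bound on $N$ gives $N\pi\le1/2$. The sample then misses the rare example with probability at least $1/2$. Conditioned on this event, the decoder's input has the same distribution for both values of σ. For one of them, it mislabels the hidden example with probability at least $1/4$. □

## 8 Three or more classes

### 8.1 Proof of Theorem 5(i)

For a canonical potential, $\psi_y(v)=\Omega(v)-\theta dv_y$ up to a constant. At a minimizer α, every β therefore satisfies

$$\mathbf E\langle\nabla\Omega(F_\alpha),F_\beta\rangle=\theta d\,\mathbf E[(F_\beta)_{c}]\le\theta d\,\mathbf E[\max_y(F_\beta)_y].$$

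Equality holds exactly when $c(x)$ is almost surely a largest coordinate of $F_\beta(x)$. So θd is the maximum of $\mathbf E\langle\nabla\Omega(F_\alpha),F_\beta\rangle/\mathbf E[\max_y(F_\beta)_y]$ over nonzero $F_\beta$, and this determines η. Any β witnessing that $c$ is boostable attains the maximum. Another boostable target with the same minimizer must therefore pick the unique largest coordinate of $F_\beta$, and so equals $c$. □

### 8.2 The basic idea for part (ii)

Define $\Lambda:V\to V$ by $\Lambda(v)_y=\Omega(v)-\ell_y(v)$, and let $A(v):V\to V$ be its derivative. Then $A(0)=d\cdot{\rm Id}$, $\nabla\Omega(0)=0$, and

$$\langle\nabla\psi_y(v),g\rangle=\langle\nabla\Omega(v),g\rangle-\theta\,(A(v)g)_y.\tag{6}$$

The map $A(v)$ plays the role of $W$. With two classes $V$ is a line, so $A(v)$ is a scalar and merely reweights the instances. With more classes it can also mix the classes, and we will use this to make different targets look alike.

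**Lemma 3** *If $k\ge3$ and the potential is not canonical, then some $A(v_0)$ is not a multiple of the identity.*

*Proof* Suppose that $A(v)=t(v)\,{\rm Id}$ for all $v$, and work in a basis of $V$. The $i$-th component of Λ then depends only on the $i$-th component of $v$, and hence so does $t(v)$. This holds for at least two values of $i$, so $t$ is constant. Thus $\Lambda(v)=\Lambda(0)+dv$, and the potential is canonical. □

### 8.3 Proof of Theorem 5(ii)

Let $X$ be the set of tuples $x=(g^1,\dots,g^k,v)\in V^{k+1}$ in which each $g^j$ has a unique largest coordinate. Let the target $c^j(x)$ be the position of that coordinate.

The base classifiers are the $k^2-1$ coordinates of $x$ in some basis, rescaled to lie in $[-1,1]$ on the finite support that we construct. The functions $F_\beta$ are then all the linear maps from $V^{k+1}$ to $V$, so each $c^j$ is boostable. Let α be given by $F_\alpha(x)=v$.

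For a tuple $G=(G_1,\dots,G_k)$ of such linear maps, put

$$\Gamma_x(G)=\sum_{j=1}^k\big\langle\nabla\psi_{c^j(x)}(v),\,G_jx\big\rangle .$$

Each $\Gamma_x$ is a linear functional of $G$. By convexity, α minimizes $P$ for all $k$ targets if and only if $\mathbf E[\Gamma_x]=0$.

**Lemma 4** *If $\Gamma_x(G)\ge0$ for all $x\in X$, then $G=0$.*

*Proof* Write $G_jx=\sum_lQ_{jl}g^l+R_jv$, and let $\mathcal C_y=\{g\in V:g_y=\max_ig_i\}$. By continuity, for any labels $y_1,\dots,y_k$,

$$\sum_j\langle\nabla\psi_{y_j}(v),G_jx\rangle\ge0\qquad\text{whenever }g^j\in\mathcal C_{y_j}\text{ for all }j.\tag{7}$$

The zero vector lies in every $\mathcal C_y$. Also, every nonzero vector of $V$ has a positive coordinate. We proceed in four steps.

*Step 1: every $R_j$ is zero.* In (7), set all $g^j=0$, replace $v$ by $tv$, divide by $t$, and let $t\downarrow0$. This gives $\sum_j(R_jv)_{y_j}\le0$ for all labels. Choosing each $y_j$ to maximize its term shows that $R_jv=0$.

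Now fix $l$ and write $Q_j$ for $Q_{jl}$. Setting $g^l=g$ and the other $g^j$ to zero, (7) becomes

$$\sum_j\langle\nabla\psi_{y_j}(v),Q_jg\rangle\ge0\qquad\text{for all }v\text{ and all labels with }g\in\mathcal C_{y_l}.\tag{8}$$

*Step 2: $\sum_jQ_j=0$.* Given $g$, choose $y$ with $g\in\mathcal C_y$, and let every label be $y$. With $e=\sum_jQ_jg$, (8) says that $\langle\nabla\psi_y(v),e\rangle\ge0$ for all $v$. So $\psi_y(-te)$ is nonincreasing in $t$. But convexity and nonnegativity of the $\ell_i$ give

$$\psi_y(v)\ge\frac{1-\theta}k\max_i\ell_i(v)\ge\frac{(1-\theta)d}k\max_i(-v_i),$$

which tends to infinity with $\|v\|$. Hence $e=0$. This is the step that uses the noise.

*Step 3: $Q_l=0$.* By Step 2, the terms involving $\nabla\Omega$ cancel when (6) is substituted into (8). We are left with

$$\sum_j(A(v)Q_jg)_{y_j}\le0.\tag{9}$$

Let $U=A(v)Q_l$. Take $y_l=y$, and let all other labels be $y'$. Since $\sum_{j\ne l}Q_j=-Q_l$, we obtain $(Ug)_y\le(Ug)_{y'}$ for all $g\in\mathcal C_y$ and all $y'$.

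Let $\bar e_i$ be the orthogonal projection of the $i$-th unit vector onto $V$. The vector $-\bar e_i$ lies in $\mathcal C_y$ for every $y\ne i$. So the coordinates of $U\bar e_i$ other than the $i$-th are all equal, which means that $U\bar e_i=t_i\bar e_i$ for some $t_i$. Up to scaling, the only linear relation among the $\bar e_i$ is $\sum_i\bar e_i=0$. The $t_i$ are therefore equal.

Thus $A(v)Q_l$ is a multiple of the identity for every $v$. Taking $v=0$ shows that $Q_l$ is such a multiple. Taking $v=v_0$ from Lemma 3 shows that the multiple is zero.

*Step 4: the other $Q_j$ are zero.* At $v=0$, (9) now reads $\sum_{j\ne l}(Q_jg)_{y_j}\le0$, and these labels are unconstrained. As in Step 1, every $Q_jg$ is zero.

Since $l$ was arbitrary, $G=0$. □

In finite dimensions, a convex cone that is not the whole space lies in a closed halfspace through the origin. Lemma 4 therefore implies that every linear functional of $G$ is a nonnegative combination of finitely many $\Gamma_x$.

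Let $x_0=(\bar e_1,\dots,\bar e_k,0)$, so that $c^j(x_0)=j$. Since $X$ is open, it contains points $x_1,\dots,x_n$ that span $V^{k+1}$. Write $-(\Gamma_{x_0}+\dots+\Gamma_{x_n})$ as a nonnegative combination of the $\Gamma_x$. This yields a finitely supported positive measure ν on $X$, whose support spans $V^{k+1}$, with

$$\Gamma_{x_0}+\int\Gamma_x\,d\nu=0 .$$

The last component of $x_0$ is zero, so $\Gamma_{tx_0}=t\,\Gamma_{x_0}$ for $t>0$. Add to ν a mass of $1/t$ at the point $tx_0$, and normalize to obtain μ. Then $\mathbf E[\Gamma_x]=0$, which is (a). For small $t$ the point $tx_0$ has probability at least $1-\epsilon$, which is (b).

Finally, if Ω is strictly convex, so is each $\psi_y$. Since the support spans $V^{k+1}$, the function $P$ is then strictly convex and its minimizer is unique. □

## 9 Consequences for Known Boosting Algorithms

As in [15], our statements concern the idealized boosters associated with each potential. Implementations may choose their steps differently.

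**AdaBoost, LogitBoost and MadaBoost.** All three potentials are 1-regular and satisfy the condition on φ in Theorem 1(iii). Their decoders use the following functions.

| potential | $W(z)$ | $M(z)$ |
|---|---|---|
| AdaBoost | $\cosh z$ | $\sinh z$ |
| LogitBoost | $1/2$ | $\frac12\tanh(z/2)$ |
| MadaBoost | $\frac12(1+e^{-\lvert z\rvert})$ | $\frac12{\rm sgn}(z)(1-e^{-\lvert z\rvert})$ |

For LogitBoost and MadaBoost, $|\phi'|\le1$, so $O(\ln(2n)/(\theta\gamma\epsilon)^2)$ unlabeled examples suffice. For AdaBoost, with η and $n\ge3$ fixed, the number needed is $\exp(\Theta(1/(\gamma\epsilon)))$.

**Multiclass boosters.** The softmax potential $\ln\sum_je^{v_j}-v_y$ of multiclass LogitBoost [11] is canonical, so its minimizer determines the target. The exponential potentials $e^{-v_y}$ (up to scaling, that of [22]) and $\sum_{j\ne y}e^{v_j-v_y}$ (see [20]) are not canonical, and for both of them Ω is strictly convex. Theorem 5(ii) applies to them in full.

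## 10 Discussion

Convex potentials are usually blamed for never giving up on a misclassified example. With two classes, this is also what preserves the target, since it gives the bound $W\ge d/2$. By contrast, if a non-convex potential has $\phi'(z)=\phi'(-z)=0$, then a single instance with score $z$ is stationary under either label.

Three questions remain. Our bounds for regularized boosters are tight in γ and ε, but we have not determined their dependence on η. Our decoder for early stopping uses the order of the rounds, and we do not know whether the final weights alone suffice after the same number of rounds. Finally, Theorem 5 concerns scores of dimension $k-1$. It would be interesting to know which potentials preserve the target when the scores have more coordinates.
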